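# CoinTA: The Exact Limit of Finite Abstraction for Bounding Violation Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best upper bound on violation probability that finite-state abstraction can approach, for programs with non-determinism and fair binary probabilistic choice, with no restriction on the predicates used. It is the limit of the values of a game in which a prover makes at most $K$ coin tosses fair and an adversary controls all the others. This gives a proof rule CoinTA whose premise is a system of non-probabilistic Horn clauses. Probabilistic trace abstraction has the same limit if it may split cases before every toss, and can miss it if it splits only the initial states.

We prove two further results. First, if finite abstraction proves an error bound below $1/2$ for a randomised decision algorithm with polynomial worst-case running time, then its language is in P. Second, the limit cannot be approximated by any algorithm, even for finite-memory programs that read their input once and whose true violation probability is known to be small.

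## 1 Introduction

Randomisation is a standard tool in algorithms and protocols, and a program that uses it is usually correct only up to some probability of failure. Given a program $P$, a precondition $\varphi_e$, a postcondition $\varphi_f$ and a threshold $\beta$, we write
$$\vdash_\beta \{\varphi_e\}\ P\ \{\varphi_f\}$$
if $P$, started in $\varphi_e$, ends outside $\varphi_f$ with probability at most $\beta$.

A widely used way to prove this is to abstract $P$ by a finite Markov decision process (MDP), and to refine the abstraction until its bound falls below $\beta$ [5, 8, 14, 16]. Li, Han and He [17] brought this approach to trace abstraction [13]. Their rule ProbTA covers the traces of $P$ by a certified module and a violating module. The rule is complete, but the completeness proof takes $P$ itself as the violating module, so the remaining premise is the original problem. Their algorithm instead reads the violating module as a finite MDP. It refines this MDP by erasing safe traces and splitting the precondition, and they point out that the bound is not guaranteed to decrease.

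In this paper we ask how far any such refinement can go. Without probability, every safe program has a two-state abstraction, given by its reachable configurations and the rest. The only difficulty is to find the predicate. With probability, a suitable finite abstraction may not exist at all.

Our answer is that a finite abstraction can rely on only boundedly many coin tosses, up to an arbitrarily small error. Let $\mathbb P^{\rm fin}[P]$ be the infimum of the bounds of all finite abstractions. Let $\mathbb P^K[P]$ be the violation probability when a prover, watching the execution, selects at most $K$ tosses to be fair and an adversary decides all the others. We prove
$$\mathbb P^{\rm fin}[P]=\lim_{K\to\infty}\mathbb P^K[P].$$

Our contributions, for programs with fair binary choice and arbitrary predicates, are as follows.

- We prove this equality with a rate: $\lceil 2^k\ln(2/\varepsilon)\rceil$ fair tosses match every $k$-state abstraction within $\varepsilon$, whatever the program (Theorem 4.4). The resulting rule CoinTA needs only non-probabilistic reasoning.
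- We show that the MDP bound of [17] becomes exactly as strong as all finite abstractions once split conditions are allowed before tosses (Theorem 4.2). Splitting only the precondition is strictly weaker.
- We derandomise what finite abstraction verifies. Suppose a decision program without non-determinism always stops within $T$ steps, and a $k$-state abstraction bounds its error below $1/2$. Then its answer can be found deterministically in $(2T)^{O(k^2)}$ steps (Theorem 5.2).
- We show that $\mathbb P^{\rm fin}$ cannot be approximated for finite-memory programs that read their input once (Theorem 5.4). For these programs it is nevertheless decidable whether $\mathbb P^{\rm fin}<1$.

Section 2 gives examples and Section 3 the definitions. Section 4 develops the proof rule, and Section 5 presents the algorithm and its limits. Section 6 discusses related work and Section 7 concludes. The undecidability proof is in the Appendix.

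## 2 Motivating Example

### 2.1 Motivating Example

**Example 2.1.** In the following program, $\oplus$ is the fair probabilistic choice.

```
{C > 0}
while C > 0 do
    X ::= 0 ⊕ X ::= 1;
    C ::= C - 1
done
{X = 0}
```

Only the last toss matters, so the violation probability is $1/2$. Yet no finite split of the precondition brings the MDP bound below $1$.

Indeed, some piece of the split contains infinitely many values $n_1<n_2<\cdots$ of $C$. For this piece, the violating module must accept every trace that makes $n_i$ iterations and last assigns $1$ to $X$. A scheduler of the module may therefore leave the loop at the first $n_i$ at which $X=1$. It succeeds with probability $1$.

The remedy is to split on $C=1$ just before the toss. The scheduler must then announce the last iteration before it sees the coin, and the bound becomes $1/2$. In the game, the prover makes the last toss fair and leaves the others to the adversary.

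### 2.2 Discussion

For other programs no split helps. Suppose a program receives $N\ge10$, plays $N$ rounds of $N$ tosses each, and fails if some round shows only heads. A union bound gives a failure probability of at most $N2^{-N}<0.01$. In the game, the adversary shows heads whenever it controls the coin. If $N>K$, some round contains no fair toss, so failure is certain.

Unbounded input is not needed for this. Start with $X=1$ and repeat $X::=X+2\ \oplus\ X::=X-1$ while $X>0$, with postcondition False. The violation probability is $(\sqrt5-1)/2$. An adversary that always decrements reaches $0$ whatever happens at $K$ of the tosses.

By Corollary 4.5 below, every finite abstraction of either program has bound $1$. The main theorem says that this kind of adversary accounts for the entire loss of finite abstraction.

## 3 Preliminaries

*Program.* A program is a deterministic probabilistic control-flow automaton as in [17]. It has finitely many locations and edges, an initial location $\ell_0$, and an ending location $\ell_e$ without outgoing edges. A *coin location* $\ell$ has exactly two outgoing edges, tagged $\mathtt L$ and $\mathtt R$. They lead to locations $\ell_{\mathtt L},\ell_{\mathtt R}$ and leave the program state unchanged. All other locations are *ordinary*, and each of their edge labels $\sigma$ denotes a partial function $[\![\sigma]\!]$ on states. A scheduler chooses among the enabled ordinary edges. The set of states is arbitrary.

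*Specification.* Propositions are arbitrary sets of states. We fix $P$, a non-empty $\varphi_e$, and $\varphi_f$. A configuration $c=(\ell,s)$ is *initial* if $\ell=\ell_0$ and $s\models\varphi_e$. It is *bad* if $\ell=\ell_e$ and $s\not\models\varphi_f$. We write $c\to c'$ for an ordinary step, and $c_{\mathtt L},c_{\mathtt R}$ for the successors of a coin configuration. A trace is *violating* if it leads from some initial configuration to a bad one.

*Problem.* The violation probability $\mathbb P[P]$ is the supremum, over initial configurations and schedulers, of the probability of reaching a bad configuration. The judgement $\vdash_\beta\{\varphi_e\}\,P\,\{\varphi_f\}$ means $\mathbb P[P]\le\beta$.

*Certificate.* A certificate is a function $W$ from configurations to $[0,1]$ such that:

- (C1) $W(c)=1$ if $c$ is bad;
- (C2) $W(c)\ge W(c')$ if $c\to c'$;
- (C3) $W(c)\ge\frac12(W(c_{\mathtt L})+W(c_{\mathtt R}))$ at coin configurations.

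Its *bound* is its supremum over the initial configurations. This is the usual inductive upper bound [20]: by induction on the number of steps, $\mathbb P[P]$ is at most the bound of any certificate. A certificate is *finite* if it takes finitely many values.

*Finite Abstraction.* Consider a finite MDP with a non-empty set of target states. Let $\mathrm{val}(a)$ be the maximum probability of reaching a target from the state $a$. A *move* of a configuration is the Dirac distribution on an ordinary successor, or the fair distribution on its two coin successors. We use a liberal form of probabilistic simulation [22].

**Definition 3.1.** A *finite abstraction* is such an MDP together with a relation $c\preceq a$ between configurations and its states, subject to three conditions.

1. Every initial configuration is related to some state.
2. Bad configurations are related only to targets.
3. If $c\preceq a$ and $\mu$ is a move of $c$, then some scheduler leads from $a$, in boundedly many steps (possibly none), to a distribution $\nu$ that has a coupling with $\mu$ supported in $\preceq$.

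Its *bound* is the maximum, over initial $c$, of $\min\{\mathrm{val}(a):c\preceq a\}$. We write $\mathbb P^{\rm fin}[P]$ for the infimum of the bounds of all finite abstractions.

The quotient by finitely many predicates is an example. So is the MDP that gives the upper bound of a game-based abstraction, in which both players maximise. An abstraction that executes a loop-free block in one step fits the definition after finitely many intermediate states are added.

*MDP Upper Bound.* A deterministic finite automaton $A$ over the program labels can be read as an MDP [17]. Each ordinary label is an action, and the two labels of a coin form one fair action. Missing edges lead to a dead state, and the target is the ending location. We write $\mathbb P^U[A]$ for the value of its initial location.

## 4 CoinTA: the Proof Rule

We first reduce finite abstractions and trace abstraction to finite certificates. We then compare finite certificates with the game, and finally state the rule.

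### 4.1 General Rules

The first lemma is the standard soundness argument for simulations, together with its converse.

**Lemma 4.1.** *A finite abstraction yields a certificate with the same bound, all of whose values are values of abstract states. Conversely, a certificate with values in a finite set $V\ni1$ yields an abstraction with $|V|$ states and no greater bound.*

*Proof.* Put $W(c)=\min\{\mathrm{val}(a):c\preceq a\}$, and $W(c)=1$ if $c$ is related to no state. Condition 2 gives (C1). If $a$ attains the minimum and $\mu$ is a move of $c$, then Condition 3 gives
$$\mathbb E_\mu W\le\mathbb E_\nu\mathrm{val}\le\mathrm{val}(a)=W(c).$$
This proves (C2) and (C3).

Conversely, take $V$ as the state set and $1$ as the target. Whenever $r_{\mathtt L}+r_{\mathtt R}\le2r$, give $r$ an action that chooses fairly between $r_{\mathtt L}$ and $r_{\mathtt R}$, which may be equal. Relate each $c$ to $W(c)$. The three conditions hold. Moreover $\mathrm{val}(r)\le r$, because no action increases the expected state. ∎

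A *split* of $P$ is obtained by the following operations, each of which uses a finite partition $H_1,\dots,H_m$ of the states.

- An *initial split*, as in [17], adds a new initial location with edges $\mathtt{assume}\ H_i$ to $\ell_0$.
- A *coin split* turns a coin location $\ell$ into an ordinary location whose edges $\mathtt{assume}\ H_i$ lead to copies of the old $\ell$.

Each location is split at most once. With the MDP bound as its quantitative premise, ProbTA becomes
$$\frac{\begin{matrix}P'\text{ is a split of }P\qquad \mathcal L(P')\subseteq\mathcal L(Q)\cup\mathcal L(A)\\ \vdash\{\varphi_e\}\ Q\ \{\varphi_f\}\qquad \mathbb P^U[A]\le\beta\end{matrix}}{\vdash_\beta\{\varphi_e\}\ P\ \{\varphi_f\}}\tag{SplitTA}$$
Here $Q$ is a finite automaton, and its premise says that it accepts no violating trace.

**Theorem 4.2.** *SplitTA proves the threshold $\beta$ if and only if some finite abstraction has bound at most $\beta$.*

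*Proof.* By Lemma 4.1 we may work with finite certificates.

Suppose the premises hold. For a configuration $c$ of $P$, consider the traces of $P'$ that lead from an initial configuration to $c$. Let $W(c)$ be the least value of a state that $A$ reaches on such a trace, and $W(c)=1$ if there is no such trace.

If $c$ is bad, these traces are violating. Hence $A$ accepts them and $W(c)=1$. Extending a trace by an ordinary label cannot increase the value in $A$. Extending it by the enabled split condition, if any, and then by a toss cannot increase the average value. So $W$ is a finite certificate, and its bound is at most $\mathbb P^U[A]$.

Conversely, let $W$ have values in a finite set $V\ni1$ and bound $r_0\le\beta$. Split each coin location $\ell$ by the propositions
$$H_{\ell,r_{\mathtt L},r_{\mathtt R}}=\{s: W(\ell_{\mathtt L},s)=r_{\mathtt L},\ W(\ell_{\mathtt R},s)=r_{\mathtt R}\}.$$
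The automaton $A$ has locations $(\ell,r)$ with $r\in V$. It starts in $(\ell_0,r_0)$ and ends in $(\ell_e,1)$. Ordinary edges of $P$ keep $r$. For a coin location $\ell$, the edge $\mathtt{assume}\ H_{\ell,r_{\mathtt L},r_{\mathtt R}}$ leaves $(\ell,r)$ exactly when $r_{\mathtt L}+r_{\mathtt R}\le2r$. It leads to an auxiliary location whose two coin edges go to $(\ell_{\mathtt L},r_{\mathtt L})$ and $(\ell_{\mathtt R},r_{\mathtt R})$.

By induction on its length, a trace leading from an initial configuration to $(\ell,s)$ leads $A$ to some $(\ell,r)$ with $W(\ell,s)\le r$. Hence $A$ accepts every violating trace, and we let $Q$ accept $\mathcal L(P')\setminus\mathcal L(A)$. The expectation of $r$ never increases in $A$, so $\mathbb P^U[A]\le r_0$. ∎

By Example 2.1, the theorem fails if only initial splits are allowed.

### 4.2 Probabilities from Game View

In the *$K$-coin game*, the adversary chooses the initial state and resolves all non-determinism. The prover holds $K$ tokens and sees the configuration. Before each toss it may spend a token, in which case the toss is fair. Otherwise the adversary chooses the outcome. The adversary tries to reach a bad configuration.

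We define the value by the Bellman inequalities of this game. Put $v_{-1}=1$. For $K\ge0$, let $v_K$ be the least function into $[0,1]$ that satisfies (C1), (C2) and, at coin configurations,
$$v_K(c)\ \ge\ \min\Big\{\max\big(v_K(c_{\mathtt L}),v_K(c_{\mathtt R})\big),\ \tfrac12\big(v_{K-1}(c_{\mathtt L})+v_{K-1}(c_{\mathtt R})\big)\Big\}.\tag{1}$$
Let $\mathbb P^K[P]$ be the supremum of $v_K$ over the initial configurations.

**Lemma 4.3.** *For $K\ge0$, the function $v_K$ is a certificate, its values are multiples of $2^{-K}$, and $v_K\le v_{K-1}$.*

*Proof.* We use induction on $K$, starting from the certificate $v_{-1}$. Since branching is finite, $v_K$ is the limit of the iteration of its defining inequalities from the zero function. All iterates have values that are multiples of $2^{-K}$, and hence so does the limit.

As a certificate, $v_{K-1}$ satisfies the inequalities defining $v_K$. Thus $v_K\le v_{K-1}$. Both arguments of the minimum in (1) are therefore at least $\frac12(v_K(c_{\mathtt L})+v_K(c_{\mathtt R}))$, which gives (C3). ∎

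The main theorem says that these certificates are asymptotically optimal among all finite ones. The idea is that the prover, given a finite certificate, spends a token only when one outcome would increase it. The other outcome then decreases it. A short run of lucky tosses takes the certificate to its least value, and from there no more tokens are needed.

**Theorem 4.4.** *If a finite abstraction with $k$ states has bound $\beta$, then for every $K\ge0$,*
$$\mathbb P^K[P]\le\beta+2\,(1-2^{-k})^K.$$
*Conversely, for every $K\ge 0$ some abstraction with $2^K+1$ states has bound at most $\mathbb P^K[P]$. Hence*
$$\mathbb P^{\rm fin}[P]=\lim_{K\to\infty}\mathbb P^K[P].$$

*Proof.* The converse follows from Lemmas 4.3 and 4.1. For the inequality, Lemma 4.1 gives a certificate $W$ with bound $\beta$ and at most $k$ values. Let $j(c)\in\{0,\dots,k-1\}$ be the number of values of $W$ below $W(c)$. Put
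$$\rho=1-2^{-k},\qquad\theta_j=2-2^{1-j}.$$
Then $0=\theta_0<1=\theta_1<\theta_2<\dots<2$, and for $j\ge1$,
$$\tfrac12(\theta_{j-1}+\theta_{k-1})=\theta_j-2^{1-k}\le\rho\,\theta_j.\tag{2}$$

We show by induction on $K$ that
$$v_K\le U_K,\qquad\text{where } U_K(c)=\min\{1,\ W(c)+\rho^K\theta_{j(c)}\}.$$
It suffices to check that $U_K$ satisfies the inequalities defining $v_K$. Since $U_K\ge W$ and $U_K$ is a non-decreasing function of $W$, it satisfies (C1) and (C2).

Let $c$ be a coin configuration. If neither successor has a larger value of $W$, then $U_K(c)\ge\max(U_K(c_{\mathtt L}),U_K(c_{\mathtt R}))$, and (1) holds.

Otherwise, by (C3), one successor has a smaller value of $W$, so $j(c)\ge1$. If $K=0$, then $U_0(c)=1$ and (1) holds. If $K\ge1$, the induction hypothesis, (C3) and (2) give
$$\tfrac12\big(v_{K-1}(c_{\mathtt L})+v_{K-1}(c_{\mathtt R})\big)\le W(c)+\tfrac12\rho^{K-1}(\theta_{j(c)-1}+\theta_{k-1})\le W(c)+\rho^K\theta_{j(c)}.$$
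The left side is also at most $1$. It is therefore at most $U_K(c)$, and (1) holds again.

Taking the supremum over initial configurations proves the inequality. The two bounds together give the limit. ∎

There is also a version without probabilities. In the *correction game*, a prover who spends a token chooses the outcome of the toss.

**Corollary 4.5.** *We have $\mathbb P^{\rm fin}[P]<1$ if and only if there is a $K$ such that, from every initial configuration, the prover can avoid the bad configurations in the correction game with $K$ tokens.*

*Proof.* Let $W$ be a certificate with $k$ values and bound below $1$. Whenever one outcome would increase $W$, the prover chooses the other. Then $W$ never increases, and it decreases at each correction. So fewer than $k$ tokens are used, and no bad configuration is reached.

Conversely, let $Z_K$ be the set of configurations from which $K$ tokens suffice, with $Z_{-1}=\emptyset$. It contains no bad configuration and is closed under ordinary steps. A coin configuration in $Z_K$ has both successors in $Z_K$ or one successor in $Z_{K-1}$. By induction on $K$, the function $1-2^{-K}[c\in Z_K]$ therefore satisfies the inequalities defining $v_K$. If $Z_K$ contains all initial configurations, then $\mathbb P^K[P]\le1-2^{-K}$. ∎

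**Remark 4.6.** The number of tokens in Theorem 4.4 must be exponential in $k$. Consider a program that repeatedly draws a bit $B$ and then tosses $n$ coins, stopping once all $n$ show heads. Its postcondition is $B=0$. It has an exact abstraction with $O(n)$ states and bound $1/2$. Let the adversary choose $B=1$ when it can, heads when $B=1$, and tails when $B=0$. A correct exit then needs $n$ consecutive fair heads, so $\mathbb P^K\ge1-K2^{-n}$.

### 4.3 CoinTA: the Proof Rule

The game can be expressed by Horn clauses over program states. For $0\le j\le K$, $1\le m\le2^j$ and each location $\ell$, introduce a predicate $X_{j,m,\ell}(s)$. Its intended meaning is $v_j(\ell,s)\ge m2^{-j}$. Read $X_{j,0,\ell}$ as True. The system $\mathcal H_K(\beta)$ consists of four kinds of clauses:
$$\begin{aligned}
\neg\varphi_f(s)&\Rightarrow X_{j,m,\ell_e}(s),\\
s'=[\![\sigma]\!](s)\wedge X_{j,m,\ell'}(s')&\Rightarrow X_{j,m,\ell}(s),\\
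X_{j,m,\ell_d}(s)\wedge X_{j-1,m_{\mathtt L},\ell_{\mathtt L}}(s)\wedge X_{j-1,m_{\mathtt R},\ell_{\mathtt R}}(s)&\Rightarrow X_{j,m,\ell}(s),\\
\varphi_e(s)\wedge X_{K,m,\ell_0}(s)&\Rightarrow\text{False}\qquad\text{if }m2^{-K}>\beta.
\end{aligned}$$
The second line ranges over ordinary edges $\ell\xrightarrow{\sigma}\ell'$. The third ranges over coin locations $\ell$, over $d\in\{\mathtt L,\mathtt R\}$, and over $0\le m_{\mathtt L},m_{\mathtt R}\le2^{j-1}$ with $m_{\mathtt L}+m_{\mathtt R}=m$. For $j=0$ it has only its first premise. For $\beta\ge0$, the rule is
$$\frac{\mathcal H_K(\beta)\text{ has a solution}}{\vdash_\beta\{\varphi_e\}\ P\ \{\varphi_f\}}\tag{CoinTA}$$

**Theorem 4.7 (Soundness).** *The system $\mathcal H_K(\beta)$ has a solution if and only if $\mathbb P^K[P]\le\beta$. In that case $\mathbb P[P]\le\beta$.*

*Proof.* The values of $v_{j-1}$ are multiples of $2^{1-j}$ for $j\ge1$. So the first three kinds of clauses restate (C1), (C2) and (1) at each level $m2^{-j}$. By induction on $j$, their iteration from the empty sets produces the level sets of the iteration that defines $v_j$. Their least solution is thus the intended one. It satisfies the last kind of clause exactly when $\mathbb P^K[P]\le\beta$. Finally, $v_K$ is a certificate. ∎

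**Theorem 4.8 (Completeness relative to finite abstraction).** *Let $0<\varepsilon\le1$. If some abstraction with $k$ states has bound at most $\beta-\varepsilon$, then CoinTA proves $\beta$ with $K=\lceil2^k\ln(2/\varepsilon)\rceil$.*

*Proof.* For this $K$ we have $2(1-2^{-k})^K\le\varepsilon$. Apply Theorems 4.4 and 4.7. ∎

## 5 An Algorithm via Horn Clauses and Its Limits

### 5.1 Framework

For $K=0,1,2,\dots$ the algorithm asks two questions.

1. Does $\mathcal H_K(\beta)$ have a solution? If so, it returns SAT.
2. Do some initial state and scheduler reach a bad configuration within $K$ steps with probability above $\beta$? If so, it returns UnSAT.

The second question asks whether a finite Boolean combination of path conditions is satisfiable. Both questions are non-probabilistic. They are undecidable for general programs, so the guarantee is relative to oracles.

**Theorem 5.1.** *Given oracles for the two questions, every answer of the algorithm is correct. It returns UnSAT if $\beta<\mathbb P[P]$, and SAT if $\beta>\mathbb P^{\rm fin}[P]$. If $\mathbb P[P]\le\beta<\mathbb P^{\rm fin}[P]$, it runs forever, and no finite abstraction proves $\beta$.*

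*Proof.* The probability of reaching a bad configuration is the supremum of the probabilities of doing so within $K$ steps. The rest follows from Theorems 4.4 and 4.7. ∎

We make no termination claim at $\beta=\mathbb P^{\rm fin}[P]$.

### 5.2 Derandomisation

A *decision program* has no non-determinism: every ordinary configuration outside $\ell_e$ has exactly one successor. On input $x$ it stops within $T=T(x)\ge1$ steps for all outcomes of the coins, and it outputs a bit. It keeps a copy of $x$, and the postcondition says that the output is $f(x)$.

**Theorem 5.2.** *Let $P$ be a decision program for $f$.*

1. *There is a deterministic algorithm that, given $x$ and $k$, performs $(2T)^{O(k^2)}$ program steps and arithmetic operations. It outputs $f(x)$ whenever $P$, started on $x$, has an abstraction with at most $k$ states and bound below $1/2$.*
2. *If SplitTA proves a threshold below $1/2$ for all inputs using only an initial split, then $f(x)$ can be computed deterministically from a constant number of runs of $P$ on $x$.*

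The algorithm in (1) is not given the abstraction, and the predicates of the abstraction need not be computable.

*Proof.* (1) Let $W$ be the certificate from Lemma 4.1. Its values lie in a set $V\ni1$ of size at most $k$.

We may assume that the elements of $V$ have a common denominator at most $3^k$. To see this, treat them as variables in $[0,1]$ and fix the value $1$. Impose all inequalities $r\ge r'$ and $2r\ge r'+r''$ that they satisfy. Every solution gives a certificate. Choose a vertex that minimises the initial value. The rows of this linear program are integral and have Euclidean norm below $3$. Cramer's rule and Hadamard's inequality then give the claim. There are $2^{O(k^2)}$ candidate sets $V$ of this form.

Build the execution tree of $P$ on $x$, cutting each path just after its $k^2$-th outcome $\mathtt R$. The tree has at most $2(T+1)^{k^2}$ nodes. For each candidate $V$ and each bit $b$, compute a function $U$ from the leaves upwards.

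- At a terminated leaf with output different from $b$, put $U=1$. At all other leaves, including cut ones, put $U=\min V$.
- At an ordinary node, copy the value of the child.
- At a coin node, take the least element of $V$ that is at least the average of the children.

Output $b$ for any pair $(V,b)$ whose root value is below $1/2$.

Such a pair exists. For the set $V$ belonging to $W$ and for $b=f(x)$, induction from the leaves gives $U\le W$.

Suppose a pair with $b\ne f(x)$ also passed. The sum $U+W$ is then below $1$ at the root and at least $1$ at every terminated leaf. It satisfies (C2) and (C3) inside the tree and takes at most $k^2$ values. Walk down from the root, taking $\mathtt L$ unless this increases the sum. In that case take $\mathtt R$, which strictly decreases it. The walk takes $\mathtt R$ fewer than $k^2$ times, so it is never cut. It ends at a terminated leaf with sum below $1$, a contradiction.

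(2) Let the split have $m$ pieces. Let the violating module $A$ have $k$ states, including the dead state, and let $\mathbb P^U[A]\le\beta<1/2$. Run $P$ on $x$ and feed its trace to $m$ copies of $A$, one started after each split condition. At a toss, a copy makes a *request* if one outcome would increase its value. If some copy makes a request, use a fresh random bit. Otherwise take $\mathtt L$.

The value of each copy is a supermartingale. For the piece that contains $x$, a wrong output makes this value $1$. So the error probability is at most $\beta$.

The value of a copy can rise only at its own requests, and each request lowers it with probability $1/2$. It cannot be lowered at $k$ consecutive requests. Given the past, a group of $k$ requests is therefore completed with probability at most $1-2^{-k}$. Hence a copy makes more than $jk$ requests with probability at most $(1-2^{-k})^j$.

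Fix $j$ with $\beta+m(1-2^{-k})^j<1/2$, and answer arbitrarily if more than $mjk$ bits are needed. The majority answer over all $2^{mjk}$ bit strings is $f(x)$. ∎

**Corollary 5.3.** *Suppose a probabilistic Turing machine has polynomial worst-case running time, and a finite abstraction bounds its error below $1/2$. Then its language is in P. If instead each input has its own such abstraction, with polylogarithmically many states, the language is decidable in quasi-polynomial time.*

### 5.3 Undecidability of Convergence

One would like to detect the case $\beta<\mathbb P^{\rm fin}[P]$ and stop refining. We show that this is impossible even when the violating traces form a regular language, so that the non-probabilistic part of trace abstraction is trivial.

A *scanner* is the program that runs a probabilistic finite automaton on an input word $w$. It has a finite set of memory states, an initial memory state $q_0$, a set $F$ of violating memory states, and a stochastic matrix $M_a$ with dyadic entries for each letter $a$. While $w$ is non-empty, it removes the first letter $a$ and replaces its memory state $q$ by a sample of $M_a(q,\cdot)$, drawn with a fixed finite tree of tosses. The precondition is $q=q_0$, with $w$ arbitrary. The postcondition is $q\notin F$.

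**Theorem 5.4.** *Fix a rational $0<\varepsilon<1/2$. From a two-counter machine $\mathcal C$ one can compute a scanner $P$ such that:*

1. *$\mathbb P[P]\le\varepsilon$;*
2. *if $\mathcal C$ halts, some finite abstraction of $P$ has bound at most $\varepsilon$;*
3. *if $\mathcal C$ does not halt, every finite abstraction of $P$ has bound at least $1-\varepsilon$.*

*Hence no algorithm approximates $\mathbb P^{\rm fin}$ on scanners within any fixed error below $1/2$.*

The scanner runs a sequence of trials. In each trial, a rare event leading to violation competes with a more likely rare event leading to safety. On a long trial, the effect of the second event is smaller than every gap between the values of a finite certificate, so the certificate gains nothing from it. The first event still forces the certificate up by a whole gap. We attach a test to the first event that cancels it on all long trials if $\mathcal C$ halts, and fails to do so otherwise. The full proof is in the Appendix.

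**Corollary 5.5.** *For scanners:*

1. *no computable function bounds the size of the smallest abstraction with bound at most $1/4$, where one exists;*
2. *it is decidable whether $\mathbb P^{\rm fin}[P]<1$.*

*Proof.* (1) The number $\mathbb P^K[P]$ is computable. Indeed, the tuple of loop-head values $(v_j(q,w))_{q,\,j\le K}$ ranges over a finite set, and the tuple for $aw$ is computable from $a$ and the tuple for $w$. Suppose $k$ were a computable size bound. Apply Theorem 5.4 with $\varepsilon=1/4$ and take $K=\lceil2^k\ln8\rceil$. By Theorem 4.4, $\mathbb P^K[P]\le1/2$ if $\mathcal C$ halts, and $\mathbb P^K[P]\ge3/4$ otherwise. This would decide halting.

(2) By Corollary 4.5, we must decide whether the number of corrections needed is bounded over all inputs. Up to a constant factor, this is the number of letters during which a correction is made. That number is computed by an alternating B-automaton with one counter: the prover minimises, the adversary maximises, and ending in $F$ costs $\infty$. Boundedness of the function computed by an alternating B-automaton on finite words is decidable [6]. ∎

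## 6 Related Work

*Trace Abstraction.* The closest work is that of Li, Han and He [17], continued in [18]. The automata model, the MDP upper bound and initial splits are theirs, and refutation by finite sets of traces also appears there. Smith, Hsu and Albarghouthi [23] combine trace abstraction with union bounds and symbolic failure probabilities. Their proofs are not finite MDPs, so our limits do not apply to them.

*Abstraction Refinement.* Finite abstractions of probabilistic systems are developed in [5, 8, 14, 16]. Kattenbelt and Huth [15] study the completeness of finite game abstractions for a probabilistic temporal logic. Gracia and Lahijanian [12] give a sufficient condition for completeness of refinement with uncertain MDPs. Decisiveness [1, 2] ensures that truncating an infinite model converges, which corresponds to spending all tokens on the first tosses. We know of no earlier exact description of the limit for arbitrary programs.

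*Fair and Controlled Coins.* Monniaux [21] obtains sound bounds by sampling finitely many random draws and abstracting the others non-deterministically. The coin game makes this selection adaptive, and Theorem 4.4 shows that it then matches all finite abstractions in the limit. Processes in which a player overrides a bounded number of coins were studied by Lichtenstein, Linial and Saks [19]. Martingales with restricted values are studied in algorithmic randomness [3].

*Probabilistic Automata.* The true violation probability of a scanner cannot be approximated [7], and it is undecidable whether it equals $1$ [11]. Theorem 5.4 concerns a different quantity, and in its instances the true probability is always small. For the same reason it differs from the undecidability of approximating a probabilistic automaton by a regular language [4]. Our reduction checks counters with exponential weights, following Freivalds [10] and Condon and Lipton [7]. Its repeated rare events are leaks in the sense of [9].

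## 7 Conclusion

For programs with fair binary choice, the limit of finite abstraction is the limit of a game with boundedly many fair tosses. Trace abstraction reaches it with splits before tosses, and CoinTA approaches it through non-probabilistic Horn clauses. Polynomial-time decision algorithms that are verifiable in this way can be derandomised, and the limit cannot be approximated even for scanners. We leave open whether the weaker limit given by initial splits alone is computable for scanners.

## A Supplement Materials

### A.1 Supplement Definitions

*Certificates of Scanners.* A finite certificate of a scanner restricts, at the loop head, to a function $W(q,w)\in[0,1]$ with finitely many values. It equals $1$ when $q\in F$ and $w$ is empty, and it satisfies
$$W(q,aw)\ge\sum_pM_a(q,p)\,W(p,w).\tag{3}$$
Conversely, every such function extends to a finite certificate. Inside the loop body, use the expected value of $W$ at the next visit to the loop head, counting blocked executions as $0$. At the ending location, use $[q\in F]$. We therefore work with (3).

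*Rational Functions.* A function on words is *rational* if it has the form
$$a_1\cdots a_n\mapsto\iota N_{a_1}\cdots N_{a_n}\eta$$
for a row vector $\iota$, square matrices $N_a$ and a column vector $\eta$ with non-negative dyadic entries. Equivalently, it is the total weight of the runs of a finite automaton with such weights. Sums and reversals of rational functions are effectively rational.

*Counter Machines.* The machine $\mathcal C$ is deterministic and starts with both counters zero. Each step changes at most one counter, by one. A halting configuration has no successor. We encode a configuration by its control state followed by $\mathtt x^m\mathtt y^n$, where $m,n$ are the counter values. Let $\Gamma_0$ be the alphabet of these encodings.

A word is *valid* if it encodes the first $i$ configurations of the run, for some $i\ge1$. Its length is then between $i$ and $i^2$. The machine halts exactly when there are finitely many valid words.

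### A.2 A Test for Halting

**Lemma A.1.** *One can compute a rational function $\chi$ on $\Gamma_0^*$ that equals $1$ on valid words and is at least $2$ on all other words.*

*Proof.* Consider the sequences of encoded configurations that start with the initial one and whose control states obey the instructions and zero tests of $\mathcal C$. They form a regular language. Outside it, put $\chi=2$.

Inside it, take each pair of consecutive configurations and each counter. Let $d$ be the new counter value minus the old value minus the prescribed change. The word is valid exactly when every $d$ is zero. Put
$$\chi=\prod\frac{4^d+4^{-d}}2.$$
A factor is $1$ if $d=0$, and exceeds $2$ otherwise.

A weighted automaton computes this product as follows. For each factor it guesses a sign, with weight $1/2$. It multiplies by $4$ or $1/4$ on each letter of the two counter values concerned, and by a constant for the prescribed change. At most four factors are open at a time. It also guesses which configuration is the last, and rejects wrong guesses. ∎

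Let $\Gamma_1=\Gamma_0\cup\{\#\}$. Every $y\in\Gamma_1^*$ has a unique form $u_1\#\cdots u_i\#u$ with $i\ge0$ and $u_1,\dots,u_i,u\in\Gamma_0^*$. Define
$$g(y)=2^{-i}\chi(u_1)\cdots\chi(u_i)+[\,i\ge1\text{ and }u\text{ is empty}\,]\,2^{-|u_i|}.$$
The first summand is computed by restarting the automaton for $\chi$ at each $\#$ with weight $1/2$, and guessing where the unfinished block $u$ begins. The second is computed by guessing where $u_i$ begins. So $g$ is effectively rational.

Let $S(y)$ be the sum of $g$ over all prefixes of $y$, including the empty word and $y$ itself.

**Lemma A.2.** *If $\mathcal C$ does not halt, there are arbitrarily long words $y$ with $S(y)\le16$. If $\mathcal C$ halts, then $\min_{|y|=n}S(y)\to\infty$ as $n\to\infty$.*

*Proof.* Suppose $\mathcal C$ does not halt, and let $u_i$ be the valid word with $i$ configurations. Every prefix $y$ of $u_1\#u_2\#\cdots$ satisfies
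$$S(y)\le\sum_{i\ge0}\big((i+1)^2+1\big)2^{-i}+\sum_{i\ge1}2^{-i}=15.$$

Suppose $\mathcal C$ halts, and consider any infinite word. If it has only $n<\infty$ completed valid blocks, the first summand of $g$ is at least $2^{-n}$ on every prefix. If it has infinitely many, their lengths are bounded, so the second summand exceeds a positive constant infinitely often. In both cases $S$ diverges along the word.

For each $B$, the words with $S(y)<B$ thus form a finitely branching tree without an infinite path. By König's lemma this tree is finite. ∎

### A.3 Proof of Theorem 5.4

We may decrease $\varepsilon$ to a power of $1/2$. Put $\kappa=\varepsilon/16$, and write $\tilde z$ for the reversal of $z$. Let $(\iota,(N_a),\eta)$, with state set $G$, compute $z\mapsto g(\tilde z)$.

*Construction.* The alphabet is $\Gamma_1$ together with two brackets $\langle$ and $\rangle$. The memory states are the initial state $h$, two absorbing states $\top$ and $\bot$, and the *test states* $t$, $t'$ and $p\in G$. Only $\top$ is violating. The transitions are as follows.

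| From | Letter | To, with probability |
|---|---|---|
| $h$ | $\langle$ | $t$ with $\varepsilon/2$; $t'$ with $1/2$ |
| $t$ | $a\in\Gamma_1$ | $t$ with $\lambda$; $p\in G$ with $\lambda\kappa(\iota N_a)(p)$ |
| $t'$ | $a\in\Gamma_1$ | $t'$ with $\lambda$ |
| $p\in G$ | $a\in\Gamma_1$ | $p'\in G$ with $\lambda N_a(p,p')$ |
| $t$ | $\rangle$ | $\top$ with $\lambda$; $\bot$ with $\lambda\kappa\,\iota\eta$ |
| $t'$ | $\rangle$ | $\bot$ with $\lambda$ |
| $p\in G$ | $\rangle$ | $\bot$ with $\lambda\eta(p)$ |

Here $\lambda<1$ is a power of $1/2$, small enough that every row sums to at most $1$. From $h$ and from the test states, on every letter, all remaining probability goes to $h$.

For $z\in\Gamma_1^*$, put $\alpha(z)=\lambda^{|z|+1}$. Reading $z\rangle$ has the following effect.

- From $t$, it leads to $\top$ with probability $\alpha(z)$, to $\bot$ with probability $\kappa S(\tilde z)\alpha(z)$, and otherwise to $h$. Indeed, the routes to $\bot$ correspond to the suffixes $z'$ of $z$, and each suffix contributes $\kappa g(\tilde z')\alpha(z)$.
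- From $t'$, it leads to $\bot$ with probability $\alpha(z)$, and otherwise to $h$.
- From $G$, it leads to $\bot$ or $h$. From $h$, it leads to $h$.

*Proof of (1).* The state $\top$ is entered only at the end of a factor $\langle z\rangle$ that the scanner began in $h$. Given such a beginning, the factor leads to $\top$ with probability $\varepsilon\alpha(z)/2$, and to $\bot$ with probability at least $\alpha(z)/2$. Summing over the factors of any input gives $\Pr[\top]\le\varepsilon\Pr[\bot]\le\varepsilon$.

*Proof of (2).* By Lemma A.2, choose $D$ such that $S(y)\ge1/(\kappa\varepsilon)$ whenever $|y|=D$. Call a word *short* if it begins with $z\rangle$ for some $z\in\Gamma_1^*$ with $|z|\le D$. Put
$$W(\top,w)=1,\qquad W(\bot,w)=0,\qquad W(h,w)=\varepsilon.$$
For a test state $q$ and a short $w$, let $W(q,w)=\Pr[\top]+\varepsilon\Pr[h]$, where the probabilities refer to reading $z\rangle$ from $q$. For a test state and any other $w$, let $W(q,w)=\varepsilon$. This function has finitely many values.

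On test states other than $t$ we have $W\le\varepsilon$. On $t$, for a short word,
$$W(t,w)=\varepsilon+\alpha(z)\big(1-\varepsilon-\varepsilon\kappa S(\tilde z)\big).$$
By the choice of $D$, this is at most $\varepsilon$ when $|z|=D$.

We now check (3). It holds with equality at $\top$, at $\bot$, and at test states with a short word. From a test state with a word that is not short, each successor is of one of three kinds: the state $h$, a test state with a word that is not short, or a test state with $|z|=D$. All of these have value at most $\varepsilon$.

From $h$, all successors have value $\varepsilon$ unless the input is $\langle$ followed by a short word. In that case the right side of (3) is at most
$$\varepsilon+\frac\varepsilon2\,\alpha(z)(1-\varepsilon)-\frac12\,\alpha(z)\,\varepsilon\le\varepsilon.$$
So $W$ gives a finite certificate with bound $\varepsilon$, and Lemma 4.1 gives the abstraction.

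*Proof of (3).* Let $W$ be any finite certificate, restricted to the loop head. By (3), $W(\top,w)=1$ for all $w$. Choose $\delta>0$ such that distinct values of $W$ differ by at least $\delta$. By Lemma A.2, choose $z$ with $S(\tilde z)\le16$ and $\alpha:=\alpha(z)<\delta$. Then $\kappa S(\tilde z)\le\varepsilon$.

Suppose that $r:=W(h,w)<1/(1+\varepsilon)$. Iterating (3) along $z\rangle$ gives
$$\begin{aligned}
W(t,z\rangle w)&\ge\alpha+(1-\alpha-\varepsilon\alpha)\,r>r,\\
W(t',z\rangle w)&\ge(1-\alpha)\,r>r-\delta,\\
W(h,z\rangle w)&\ge r.
\end{aligned}$$
No value of $W$ lies strictly between $r-\delta$ and $r$. The second line therefore gives $W(t',z\rangle w)\ge r$. One more application of (3) yields
$$W(h,\langle z\rangle w)>W(h,w).$$

Thus $W(h,(\langle z\rangle)^i)$ increases strictly with $i$ as long as it is below $1/(1+\varepsilon)$. Since $W$ has finitely many values, it reaches at least $1/(1+\varepsilon)>1-\varepsilon$ for some $i$. All these configurations are initial. By Lemma 4.1, every finite abstraction has bound at least $1-\varepsilon$.

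Finally, suppose an algorithm approximated $\mathbb P^{\rm fin}$ within a fixed error $e<1/2$. For $\varepsilon<1/2-e$ it would distinguish cases (2) and (3), and so decide the halting problem for two-counter machines. ∎
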